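# Bootstrap Inference for Large-Scale Linear Systems under Lindeberg's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many equations can be handled by the bootstrap test of Fang, Santos, Shaikh, and Torgovitsky (2023) for the existence of a non-negative solution to a linear system with known coefficients. We study estimators that are sample means, weights that are non-random or consistent in relative terms, and a moment selection parameter that vanishes at any rate. Multiplying the critical value by $1+\epsilon$, for any $\epsilon>0$, gives a test that controls asymptotic size for every coefficient matrix under Lindeberg's condition, with no separate restriction on the dimension. For the empirical probabilities of $p$ cells of comparable size and non-random weights, the requirement is $p/n\to0$, without logarithms. An example shows that this cannot be replaced by a small upper bound on $p/n$, and that the inflation cannot be omitted. The proof rests on a dimension-free comparison of sampling and bootstrap expectations whose leading constant is one.

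**Keywords:** linear programming, moment inequalities, bootstrap, convex order, majorizing measures, uniform inference.

## 1 Introduction

Let $\beta(P)\in\mathbf R^p$ be a parameter estimated from $n$ observations with distribution $P$, and let $A$ be a known $p\times d$ matrix. We consider testing

$$H_0:\ \beta(P)\in K\equiv\{Ax:x\ge0\}\qquad\text{against}\qquad H_1:\ \beta(P)\notin K. \tag{1}$$

Fang, Santos, Shaikh, and Torgovitsky (2023), henceforth FSST, show that (1) arises in models of treatment effects, competing risks, discrete choice, and revealed preference. Their test is computed by linear programming and is intended for large systems. We refer to their results by the numbering of the arXiv version.

The theory behind the test couples the estimator to a Gaussian vector, which requires $p^2/n\to0$ up to logarithms. It also uses an anti-concentration condition that depends on $A$. The version that applies to every $A$ (their Theorem 4.2 and Remark 4.1) requires $p^8/n\to0$ and $p\lambda_n\to0$, again up to logarithms, where $\lambda_n$ is the moment selection parameter. In most of their examples the estimator is a vector of empirical probabilities, and for that case FSST expect $p/n\to0$ to be a minimal requirement. We ask whether this minimal requirement is already enough, whatever the matrix $A$.

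It is, provided the critical value is multiplied by $1+\epsilon$ for an arbitrarily small $\epsilon>0$. More generally, suppose that the estimator is a sample mean, that the weights are non-random or consistent in relative terms, and that $\lambda_n$ vanishes. We show that the inflated test is asymptotically valid for every $A$ under the multivariate Lindeberg condition. For empirical probabilities, this condition holds as soon as the smallest expected cell count diverges, however slowly and however many cells there are. We also give a system with $d=2p$ for which the rejection probability under the null tends to one if $n/p$ is any fixed integer above one and $\epsilon$ is small.

The result cannot be obtained from a central limit theorem over convex sets. Following Bentkus (2003) and Fang and Koike (2024), the dependence of such theorems on the dimension has been settled by Ling (2026) and Zhilova (2026). Zhilova shows that the worst-case error is of order $\min\{1,p/\sqrt n\}$, even for bounded observations. Under Lindeberg's condition the statistic need not be close to its Gaussian analogue, and the bootstrap need not be consistent. We show instead that the bootstrap cannot understate an upper quantile by more than a vanishing fraction.

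Our paper is most closely related to Deng (2020), who proposes inflating bootstrap quantiles of maxima by a small percentage; see also the additive adjustment of Andrews and Shi (2013). Deng's bounds involve the logarithm of the number of terms in the maximum. Here that logarithm can be of order $p$ or larger, and our conditions do not involve it. Comparisons of sampling and bootstrap expectations up to constant factors go back to Giné and Zinn (1990), and Maillard and Saumard (2026) note the difficulty of obtaining leading constant one. Other tests of (1) include that of Cox and Shi (2023), and the sample-splitting test of Bai et al. (2026), which also permits rapidly growing dimensions. Our interest is in the full-sample test of FSST.

Section 2 introduces the sampling framework and examples. Section 3 contains the comparison theorems, and Section 4 applies them to the test. All proofs are in the Appendix.

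## 2 Applications

All quantities may depend on $n$. We write $|\cdot|$ for the Euclidean norm. To accommodate conditional probabilities, we allow the sample to be divided into groups.

**Assumption 2.1.** (i) $Z_1,\dots,Z_n$ are independent and are divided into $J$ groups $I_1,\dots,I_J$ of sizes $n_1,\dots,n_J$, within which they are identically distributed; (ii) $\hat\beta_n=\sum_g n_g^{-1}\sum_{i\in I_g}\psi_g(Z_i)$ for known square integrable functions $\psi_g$, and $\beta(P)=E[\hat\beta_n]$; (iii) $\log(1+J)/\min_g n_g\to0$.

An i.i.d. sample corresponds to $J=1$. Coordinates of $\hat\beta_n$ may be constant. Write $\operatorname{Var}\{\hat\beta_n\}=MM'$, where $M$ is $p\times r$ with rank $r\ge1$, and for $i\in I_g$ set

$$\xi_i\equiv n_g^{-1}M^\dagger\{\psi_g(Z_i)-E[\psi_g(Z_i)]\},\qquad S\equiv\sum_{i=1}^n\xi_i.$$

Then $\operatorname{Var}\{S\}=I_r$ and $\hat\beta_n-\beta(P)=MS$ almost surely.

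**Assumption 2.2.** For every $\delta>0$, $\sum_{i=1}^nE[|\xi_i|^2\,1\{|\xi_i|>\delta\}]\to0$.

This is Lindeberg's condition. The following examples translate it into restrictions on the dimension.

**Example 2.1 (Empirical Probabilities).** Let $J=1$, let $Z_i$ take finitely many values with probabilities $\pi_j>0$, and let $\psi_1$ be arbitrary. Any centered function $f$ satisfies $E[f^2(Z)]\ge\pi_jf^2(j)$, and hence $|\xi_i|^2\le1/(n\min_j\pi_j)$. Assumption 2.2 therefore holds if $n\min_j\pi_j\to\infty$. With $p$ cells of comparable probability, this means $p/n\to0$. ∎

**Example 2.2 (Conditional Probabilities).** In Examples 2.2–2.5 of FSST, $\beta(P)$ collects known constants and probabilities conditional on a discrete variable, such as an instrument or a price. We condition on that variable and let its values define the groups. As above, Assumption 2.2 holds if the smallest expected count over all groups and cells diverges. In their mixed logit design $J=p-2$, the groups have comparable sizes, and the choice probabilities are bounded away from zero and one. Both assumptions then hold if $p\log(p)/n\to0$. ∎

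**Example 2.3 (General Moments).** Let $J=1$. If the coordinates of $\sqrt n\,\xi_i$ are uniformly bounded, then Assumption 2.2 holds when $p/n\to0$. If they have uniformly bounded moments of order $q>2$, then it holds when $p=o(n^{1-2/q})$. ∎

## 3 Convexity and the Bootstrap

We use the nonparametric bootstrap, resampling within groups. Let $\hat\beta_n^*$ be the bootstrap analogue of $\hat\beta_n$, so that $\hat\beta_n^*-\hat\beta_n=MS^*$ with

$$S^*\equiv\sum_g\sum_{i\in I_g}(\xi_i^*-\bar\xi_g).$$

Here $\bar\xi_g$ is the group mean, and the $\xi_i^*$ are drawn with replacement from the group. Probabilities and expectations given the data are denoted by $P^*$ and $E^*$. We write $Q_\gamma(V)\equiv\inf\{u:P(V\le u)\ge\gamma\}$, and $Q^*_\gamma$ for the corresponding conditional quantile.

A *gauge* is a convex, positively homogeneous function $\rho:\mathbf R^r\to[0,\infty)$. Gauges need not be symmetric. Let $\tilde n_g$ be independent Poisson variables with means $n_g$, and set $\tau\equiv E[\max_g|\tilde n_g/n_g-1|]$. Then $\tau\le n^{-1/2}$ when $J=1$, and $\tau\to0$ under Assumption 2.1(iii) by Bernstein's inequality. Our first result holds in finite samples.

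**Theorem 3.1.** *Let Assumption 2.1(i)(ii) hold, $\max_i|\xi_i|\le b\le1/6$ almost surely, and $\tau\le1/10$. Then, for a universal constant $C$ and every gauge $\rho$,*

$$E[\rho(S)]\le\{1+C(b^{2/3}+\tau)\}\,E[\rho(S^*)].$$

The idea is to replace each $\xi_i$ by $(W_i-1)\xi_i$, where $W_i$ is Poisson with mean one. This replacement can lower the expectation of a convex function. If the function has been smoothed with Gaussian noise on a scale large relative to $b$, however, its second derivative along $\xi_i$ is nearly a positive mixture of exponentials. Against every exponential, the Poisson multiplier contributes at least as much as the original observation. No tail event has to be discarded, which is why no logarithm appears. The noise can then be removed, because its own contribution is controlled by the bootstrap.

A comparison of expectations does not by itself compare quantiles. Our next result does so, and it also allows for the shift produced by moment selection.

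**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, $0<\alpha<\alpha'<1/2$, and $\epsilon>0$. Let $\lambda_n\ge0$ be a function of the data with $\lambda_n=o_P(1)$. Then, for every sequence of non-random gauges $\rho$, with probability tending to one*

$$Q_{1-\alpha'}(\rho(S))\le(1+\epsilon)\,Q^*_{1-\alpha}(\rho(S^*+\lambda_nS)).$$

The proof uses the majorizing measure theorem to write $\rho$ as a maximum of boundedly many terms. Each term is a linear function, to which the ordinary central limit theorem applies, plus a remainder that is close to its mean. The remainders need not be small, but their means can be compared as in Theorem 3.1.

## 4 The Test

### 4.1 The Test Statistic

Let $R$ be the range of $A$ and $\Pi_R$ the orthogonal projection onto it. Given symmetric $p\times p$ matrices $\Omega^{\rm e}$ and $\Omega^{\rm i}$, define $T\equiv\max\{T^{\rm e},T^{\rm i}\}$, where

$$T^{\rm e}(y)\equiv\sup\{\langle s,y-\Pi_Ry\rangle:\|\Omega^{\rm e}s\|_1\le1\},$$

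$$T^{\rm i}(y)\equiv\sup\{\langle s,y\rangle:s\in R,\ A's\le0,\ \|\Omega^{\rm i}s\|_1\le1\}.$$

The function $T$ is non-negative, subadditive, positively homogeneous, and zero on $K$. In particular,

$$T(y+\kappa)\le T(y)\quad\text{for all }\kappa\in K. \tag{2}$$

Let $\hat T$ be defined in the same way from estimated symmetric weights $\hat\Omega^{\rm e}$ and $\hat\Omega^{\rm i}$. After the change of variables $s\mapsto(AA')^\dagger s$, the statistic of FSST with their $\hat C_n=I_p$ is $T_n\equiv\sqrt n\,\hat T(\hat\beta_n)$.

**Assumption 4.1.** There are non-random $\Omega^{\rm e},\Omega^{\rm i}$ and $a_n\to0$ such that: (i) $T$ is finite on the range of $M$; (ii) with probability tending to one, for all $s$ and ${\rm j}\in\{{\rm e},{\rm i}\}$,

$$(1+a_n)^{-1}\|\Omega^{\rm j}s\|_1\le\|\hat\Omega^{\rm j}s\|_1\le(1+a_n)\|\Omega^{\rm j}s\|_1.$$

Part (i) holds for nonsingular weights. Part (ii) holds for non-random weights and, after conditioning, for weights computed from an independent sample. It also holds for diagonal matrices of standard errors whose largest relative error vanishes. For $p$ cells of comparable probability, this is so if $p\log(p)/n\to0$. The full sample standard deviation matrix is covered only when it satisfies (ii), which may require a smaller $p$.

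### 4.2 The Critical Value

The restricted estimator $\hat\beta_n^{\rm r}$ is any minimizer over $\kappa\in K$ of

$$\max\{\hat T^{\rm i}(\hat\beta_n-\kappa),\ \hat T^{\rm i}(\kappa-\hat\beta_n)\}.$$

FSST also require $\kappa$ to match the known coordinates of $\beta(P)$. We allow that constraint when $A$ has full row rank and the corresponding rows of $\hat\Omega^{\rm i}$ are zero, and omit it otherwise. Their critical value and our test are

$$\hat c_n\equiv Q^*_{1-\alpha}\big(\sqrt n\,\hat T(\hat\beta_n^*-\hat\beta_n+\lambda_n\hat\beta_n^{\rm r})\big),\qquad\phi_n(\epsilon)\equiv1\{T_n>(1+\epsilon)\hat c_n\}.$$

The original test is $\phi_n(0)$, and the inflation requires no additional computation.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, and 4.1 hold, $\alpha\in(0,1/2)$, and $0\le\lambda_n=o_P(1)$. Then, for every $\epsilon>0$ and every sequence $(A,P)$ satisfying $H_0$,*

$$\limsup_{n\to\infty}E[\phi_n(\epsilon)]\le\alpha.$$

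Since the sequence is arbitrary, size is controlled uniformly over any class of pairs $(A,P)$ on which the assumptions hold uniformly. Over such a class, a diagonal argument also yields a valid sequence $\epsilon_n\downarrow0$. The rule of thumb for $\lambda_n$ in FSST tends to zero and is therefore covered.

**Remark 4.1.** Theorem 4.1 bounds the size and does not claim that the bound is attained. If $T_n$ is tightly concentrated relative to its magnitude, then a fixed inflation can make the test conservative. We do not determine the smallest valid $\epsilon_n$. ∎

**Remark 4.2.** In Example 2.1, the lower bound on the cell probabilities can be removed by randomization. If there are $q$ cells, replace each observation with probability $\eta_n\in(0,1)$ by a uniformly chosen cell, and use the resulting unbiased estimator of $\beta(P)$. It is again a sample mean, and $|\xi_i|^2\le q/(\eta_nn)$. With non-random nonsingular weights, size is then controlled uniformly over all $A$ and all distributions on the cells, provided $q/(\eta_nn)\to0$. ∎

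### 4.3 Necessity of the Conditions

Our final result concerns $p$ equally likely cells, for which $|\xi_i|^2\le p/n$.

**Theorem 4.2.** *For every even $p$ there is a $p\times2p$ matrix $A$ with the following property. Let $n=mp$ for integers $m\ge2$ with $m^2/p\to0$. Let $\hat\beta_n$ be the vector of empirical probabilities of $p$ equally likely cells, and use identity weights. Then $H_0$ holds, and for every $\alpha\in(0,1)$, $\lambda_n\ge0$, and $0\le\epsilon_n\le1/(200m)$,*

$$E[\phi_n(\epsilon_n)]\to1.$$

Holding $m$ fixed shows that no positive upper bound on $p/n$, however small, can replace $p/n\to0$ in Theorem 4.1. Letting $m$ diverge slowly shows that the theorem is false for $\epsilon=0$.

## Appendix

Throughout, $C$ denotes a universal constant. Let $\mathbb G\sim N(0,I_r)$, Poisson variables $W_i$ with mean one, and fair signs $\varepsilon_i$ be independent of each other and of the data. Set

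$$S^{\rm w}\equiv\sum_i(W_i-1)\xi_i,\qquad w(\rho)\equiv E[\rho(S^{\rm w})].$$

A gauge can be written as $\rho(y)=\max_{s\in\mathcal S}\langle s,y\rangle$ for a compact convex set $\mathcal S\ni0$. Its Lipschitz constant is $\sigma(\rho)\equiv\max_{s\in\mathcal S}|s|$.

We use the symmetrization, contraction, and Efron–Stein inequalities (Boucheron, Lugosi, and Massart, 2013, Chapters 3 and 11), together with two further results.

**Majorizing measures** (Talagrand, 1987; 2021, Theorem 2.10.1). Every bounded $\mathcal S\subset\mathbf R^r$ has partitions $\mathcal A_k$, $k\ge0$, with at most $2^{2^k}$ elements, such that

$$\sup_{s\in\mathcal S}\sum_k2^{k/2}\operatorname{diam}A_k(s)\le C\,E\Big[\sup_{s\in\mathcal S}\langle s,\mathbb G\rangle\Big],$$

where $A_k(s)$ is the element of $\mathcal A_k$ containing $s$.

**Concentration** (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $Y$ be a countable supremum of sums of independent centered variables bounded in absolute value by $c$. Let $V$ bound the variances of the sums. Then each of $Y-E[Y]$ and $E[Y]-Y$ exceeds $x$ with probability at most $\exp\{-x^2/(2V+4cE[Y]+3cx)\}$. Consequently, if $c\le1$, each exceeds

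$$\sqrt{2Vu}+\sqrt c\,(E[Y]+4u) \tag{A.1}$$

with probability at most $e^{-u}$.

*Proof of Theorem 3.1:* Taking expectations in Lemma A.4 gives $(1+\tau)E[\rho(S^*)]\ge(1-2e\tau)w(\rho)$. The claim then follows from Lemma A.3(iii) and $\tau\le1/10$. ∎

*Proof of Theorem 3.2:* We proceed in five steps.

**Step 1:** (Truncation). By Assumption 2.2 there is $b\to0$ such that

$$\ell\equiv\sum_iE[|\xi_i|^21\{|\xi_i|>b\}]=o(b^2).$$

Replace $\xi_i$ by the centered version of $\xi_i1\{|\xi_i|\le b\}$. Outside an event of probability at most $\ell/b^2$, this leaves $S^*$ unchanged and shifts $S$ by a non-random vector of norm at most $\ell/b$. The variance of $S$ changes by at most $2\ell$ in operator norm. We restore unit variance by a linear change of variables, which we absorb into $\rho$. After relabeling $b$, we may thus assume $\max_i|\xi_i|\le b\to0$.

The claim is trivial if $\rho\equiv0$. Otherwise $w(\rho)>0$ by Lemma A.3(ii), and we normalize $w(\rho)=1$. Then $E[\rho(\mathbb G)]\le6$, and $\sigma\equiv\sigma(\rho)\le6\sqrt{2\pi}$ because $\rho(\mathbb G)\ge\max\{\langle s,\mathbb G\rangle,0\}$ for all $s\in\mathcal S$. The shift and the exceptional event are therefore absorbed by the vanishing terms below.

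**Step 2:** (Decomposition). Fix $\delta\in(0,(\alpha'-\alpha)/4)$ and an integer $k_0\ge1$. By the majorizing measure theorem, for each $s\in\mathcal S$ some $k\in[k_0,2k_0)$ satisfies $2^{k/2}\operatorname{diam}A_k(s)\le C/k_0$. The partition elements with this property form a cover $\mathcal S_1,\dots,\mathcal S_N$ of $\mathcal S$.

Let $d_j$ be the diameter of $\mathcal S_j$, and set $u_j\equiv2^k$ if $\mathcal S_j$ is taken from $\mathcal A_k$. For $k_0$ large enough, depending only on $\delta$,

$$d_j\sqrt{2u_j}\le\delta,\qquad\sum_je^{-u_j}\le\sum_{k\ge k_0}(2/e)^{2^k}\le\delta. \tag{A.2}$$

Both $N$ and $\max_ju_j$ are bounded in terms of $\delta$ alone.

Choose $s_j\in\mathcal S_j$ and define the gauges $\rho_j(y)\equiv\sup_{s\in\mathcal S_j}\langle s-s_j,y\rangle$. Then

$$\rho(y)=\max_j\{\langle s_j,y\rangle+\rho_j(y)\}.$$

Since $S^{\rm w}$ is centered, this identity gives $w_j\equiv w(\rho_j)\le1$. Finally, set $\Gamma(y)\equiv\max_j\{\langle s_j,y\rangle+w_j\}$.

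**Step 3:** (The remainders). Lemma A.3(iii) gives $E[\rho_j(S)]\le w_j+o(1)$. Apply (A.1) to each $\rho_j(S)$, with $V=d_j^2$, $c=O(b)$, and $u=u_j$. By (A.2),

$$P(\rho(S)\le\Gamma(S)+\delta+o(1))\ge1-\delta. \tag{A.3}$$

Given the data, the variances of the sums defining $\rho_j(S^*)$ are bounded by $V_j^*\equiv\sup_{s\in\mathcal S_j}\sum_i\langle s-s_j,\xi_i\rangle^2$. Symmetrization, contraction, and Lemma A.3(i) yield

$$E\Big[\sup_{s\in\mathcal S_j}\Big\{\sum_i\langle s-s_j,\xi_i\rangle^2-|s-s_j|^2\Big\}\Big]\le4bd_j\,E\Big[\rho_j\Big(\sum_i\varepsilon_i\xi_i\Big)\Big]=O(b).$$

The supremum is non-negative, as $s=s_j$ shows. Markov's inequality therefore gives $V_j^*\le d_j^2+o_P(1)$. Moreover, $E^*[\rho_j(S^*)]\ge w_j-o_P(1)$ by Lemma A.4. Applying (A.1) conditionally on the data, we obtain

$$P^*(\rho(S^*)\ge\Gamma(S^*)-\delta-o_P(1))\ge1-\delta, \tag{A.4}$$

where the $o_P(1)$ term depends only on the data.

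**Step 4:** (The linear parts). It suffices to argue along subsequences on which $N$ is constant and all $w_j$ and $\langle s_j,s_l\rangle$ converge. The conditional covariance of $\langle s_j,S^*\rangle$ and $\langle s_l,S^*\rangle$ is

$$\sum_i\langle s_j,\xi_i\rangle\langle s_l,\xi_i\rangle-\sum_gn_g\langle s_j,\bar\xi_g\rangle\langle s_l,\bar\xi_g\rangle.$$

The first sum has mean $\langle s_j,s_l\rangle$ and variance at most $\sigma^4b^2$. The second has expected absolute value at most $\sigma^2/\min_gn_g$. By the central limit theorem in $\mathbf R^N$, $\Gamma(S)$ thus converges in law to some $\Gamma_\infty$. The conditional law of $\Gamma(S^*)$ converges in probability to the same limit.

Let $t\equiv Q_{1-\alpha-2\delta}(\Gamma_\infty)$. The portmanteau theorem, (A.3), and (A.4) give

$$P(\rho(S)\le t+3\delta)\ge1-\alpha-3\delta-o(1),\qquad P^*(\rho(S^*)>t-3\delta)\ge\alpha+\delta-o_P(1).$$

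Hence, with probability tending to one,

$$Q_{1-\alpha'}(\rho(S))\le Q^*_{1-\alpha}(\rho(S^*))+6\delta. \tag{A.5}$$

**Step 5:** (Conclusion). Let $z>0$ be the $1-\alpha$ quantile of $N(0,1)$. The conditional central limit theorem, applied to an $s\in\mathcal S$ with $|s|=\sigma$, gives $Q^*_{1-\alpha}(\rho(S^*))\ge\sigma z-o_P(1)$. The argument for (A.4), applied to $\rho$ itself with $u=1$, gives $Q^*_{1-\alpha}(\rho(S^*))\ge1-\sqrt2\sigma-o_P(1)$. Together these imply

$$Q^*_{1-\alpha}(\rho(S^*))\ge z/(z+\sqrt2)-o_P(1). \tag{A.6}$$

Finally, $\rho(S^*+\lambda_nS)\ge\rho(S^*)-\lambda_n\rho(-S)$, and $\lambda_n\rho(-S)=o_P(1)$ by Lemma A.3(i). The theorem follows from (A.5) and (A.6) on choosing $\delta$ with $7\delta<\epsilon z/(z+\sqrt2)$. ∎

*Proof of Theorem 4.1:* Write $\beta\equiv\beta(P)$, and work on the event in Assumption 4.1(ii). There $(1+a_n)^{-1}T\le\hat T\le(1+a_n)T$. By (2), the function

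$$h(v)\equiv T(\beta+Mv)$$

is finite and convex on $\mathbf R^r$, with $h(0)=0$. In particular, $\hat T(\hat\beta_n)<\infty$.

We first show that

$$\hat T(\hat\beta_n-\hat\beta_n^{\rm r})\le\hat T(\hat\beta_n). \tag{A.7}$$

By linear programming duality, $\hat\beta_n=Ax+\hat\Omega^{\rm i}v_1+v_2$ for some $x\ge0$, $\|v_1\|_\infty\le\hat T^{\rm i}(\hat\beta_n)$, and $v_2\perp R$. The point $\kappa=Ax$ is feasible in the problem defining $\hat\beta_n^{\rm r}$. Indeed, when known coordinates are imposed, $v_2=0$ and $\hat\Omega^{\rm i}v_1$ vanishes on those coordinates. By Hölder's inequality, the criterion at $Ax$ is at most $\hat T^{\rm i}(\hat\beta_n)$. Since subtracting $\hat\beta_n^{\rm r}\in R$ leaves $\hat T^{\rm e}$ unchanged, (A.7) follows.

Fix $\theta\in((1+\epsilon)^{-1},1)$. With probability tending to one,

$$(1+a_n)^2\{(1+\epsilon)^{-1}+\lambda_n\}\le\theta, \tag{A.8}$$

and in particular $\lambda_n\le\theta$. Subadditivity, (A.7), and (2) then yield

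$$\begin{aligned}\hat T(MS^*+\lambda_n\hat\beta_n^{\rm r})&\ge\hat T(MS^*+\lambda_n\hat\beta_n)-\lambda_n\hat T(\hat\beta_n)\\&\ge\frac{\theta}{1+a_n}\,h\Big(\frac{S^*+\lambda_nS}{\theta}\Big)-\lambda_n\hat T(\hat\beta_n).\end{aligned}$$

The first bound is the numerical bootstrap statistic of Hong and Li (2018). Since $\hat T(\hat\beta_n)\le(1+a_n)h(S)$, it follows from (A.8) that rejection implies

$$h(S)>\tilde c\equiv Q^*_{1-\alpha}\big(h((S^*+\lambda_nS)/\theta)\big).$$

Let $\alpha<\alpha'<\alpha''<1/2$ and $t\equiv Q_{1-\alpha''}(h(S))$. We claim that $\tilde c\ge t$ with probability tending to one. This is immediate if $t=0$.

If $t>0$, let $\rho$ be the Minkowski functional of the open convex set $\{h<t\}$, which contains zero. Then $\rho$ is a gauge, and $\rho(v)<1$ if and only if $h(v)<t$. Since $P(\rho(S)<1)\le1-\alpha''$, we have $Q_{1-\alpha'}(\rho(S))\ge1$. By Theorem 3.2, $Q^*_{1-\alpha}(\rho(S^*+\lambda_nS))>\theta$ with probability tending to one. On that event

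$$P^*\big(h((S^*+\lambda_nS)/\theta)<t\big)<1-\alpha,$$

which proves the claim. Therefore $E[\phi_n(\epsilon)]\le P(h(S)>t)+o(1)\le\alpha''+o(1)$. Letting $\alpha''\downarrow\alpha$ completes the proof. ∎

*Proof of Theorem 4.2:* Write $p=2k$, and let $e_j$ be the coordinate vectors and $\mathbf 1$ the vector of ones. The columns of $A$ are:

- $-e_j$ and $e_j+2e_{k+1}$, for $j\le k$;
- $\pm(e_j-e_{k+1})$, for $j\ge k+2$;
- $\pm\mathbf 1$.

This matrix has full row rank, and $\beta(P)=\mathbf 1/p\in K$. The solutions to $A's\le0$ and $\|s\|_1\le1$ are the vectors $\theta(1+v_1,\dots,1+v_k,-1,\dots,-1)'$ with $0\le\theta\le1/p$, $|v_j|\le1$, and $\sum_jv_j=0$. By duality, $T=\max\{F,0\}/p$, where

$$F(y)\equiv\min_{a\in\mathbf R}\sum_{j\le k}|y_j-a|+\sum_{j\le k}y_j-\sum_{j>k}y_j.$$

The function $F$ is unchanged by adding multiples of $\mathbf 1$ to $y$, and it is $2$-Lipschitz for $\|\cdot\|_1$. Let $N$ and $N^*$ be the sample and bootstrap counts. By (2), the test rejects whenever

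$$F(N-m\mathbf 1)>(1+\epsilon_n)\max\{0,\ Q^*_{1-\alpha}(F(N^*-N))\}. \tag{A.9}$$

Let $\tilde N_j$ be i.i.d. Poisson with mean $m$, and set $X_j\equiv\tilde N_j-m$. Given $\tilde N$, let $Y_j+\tilde N_j$ be independent Poisson variables with means $\tilde N_j$. These arise from Poissonizing the sizes of the sample and the resample, which alters $O_P(\sqrt n)$ draws. We may therefore couple so that

$$F(N-m\mathbf 1)=F(X)+O_P(\sqrt n),\qquad F(N^*-N)=F(Y)+O_P(\sqrt n).$$

Let $\mu(l)\equiv2e^{-l}l^{l+1}/l!$ be the mean absolute deviation of a Poisson variable with integer mean $l$. Taking $a=0$ and using Chebyshev's inequality gives

$$F(Y)\le kE[\mu(\tilde N_1)]+O_P(\sqrt n).$$

For a lower bound on $F(X)$, recall that $m$ is a median of $\tilde N_j$ (Choi, 1994). We can thus define i.i.d. centered variables $v_j\in[-1,1]$ that equal the sign of $X_j$ whenever $X_j\ne0$. The minimizing $a$ satisfies $|a|\le2k^{-1}\sum_{j\le k}|X_j|=O_P(\sqrt m)$, and

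$$\sum_{j\le k}|X_j-a|\ge\sum_{j\le k}|X_j|-a\sum_{j\le k}v_j.$$

Hence $F(X)\ge k\mu(m)-O_P(\sqrt n)$.

By Stirling's formula, $\sqrt{2l/\pi}\,(1-\tfrac1{12l})\le\mu(l)\le\sqrt{2l/\pi}$ for $l\ge1$, while $\mu(0)=0$. The inequality $\sqrt{1+u}\le1+u/2-u^2/8+u^3/16$ for $u\ge-1$ then gives

$$E[\mu(\tilde N_1)]\le\sqrt{2m/\pi}\,\Big(1-\frac1{8m}+\frac1{16m^2}\Big).$$

Since $m\ge2$ and $\epsilon_n\le1/(200m)$, we conclude that

$$k\{\mu(m)-(1+\epsilon_n)E[\mu(\tilde N_1)]\}\ge\frac{k\sqrt{2m/\pi}}{200m}.$$

The ratio of the right side to $\sqrt n$ is of order $\sqrt p/m$, which diverges. By Markov's inequality, the upper bound on $F(N^*-N)$ carries over to its conditional quantile. Thus (A.9) holds with probability tending to one. ∎

**Lemma A.1.** *Let $f$ be convex and Lipschitz on $\mathbf R^r$, $\nu>0$, and $F(y)\equiv E[f(y+\nu\mathbb G)]$. Let $W$ be Poisson with mean one. There is a universal $c_0\in(0,1)$ such that, for all $y,v\in\mathbf R^r$:*

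*(i) If $|v|\le\nu$, then $E[F(y+(W-1)v)]-F(y)\ge v'\nabla^2F(y)v/(2e^2)$.*

*(ii) If $\epsilon\in(0,1]$ and $|v|^2\le c_0\epsilon\nu^2$, then*

$$F(y+v)-\langle\nabla F(y),v\rangle\le E[F(y+(1+\epsilon)(W-1)v)].$$

*Proof:* Assume $v\ne0$. Integrating out the part of $\mathbb G$ orthogonal to $v$ shows that $u\mapsto F(y+ux)$, with $x=v$, is the convolution of a convex function with a normal density of variance $\nu^2/|v|^2$. Its second derivative is therefore a positive mixture of translates of that density. Expanding the square in the exponent, we obtain

$$\frac{d^2}{du^2}F(y+uv)=\int e^{tu-\eta u^2}\,\mu(dt),\qquad\eta\equiv\frac{|v|^2}{2\nu^2},$$

where $\mu$ is a positive measure with total mass $v'\nabla^2F(y)v$.

For $\kappa\in[1,2]$, let $\Lambda_\kappa(u)$ equal $E[(\kappa(W-1)-u)_+]$ if $u>0$ and $E[(u-\kappa(W-1))_+]$ if $u\le0$. Taylor's formula gives

$$E[F(y+\kappa(W-1)v)]-F(y)=\int D_\kappa(t)\,\mu(dt),\qquad D_\kappa(t)\equiv\int e^{tu-\eta u^2}\Lambda_\kappa(u)\,du,$$

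$$F(y+v)-F(y)-\langle\nabla F(y),v\rangle=\int D_0(t)\,\mu(dt),\qquad D_0(t)\equiv\int_0^1e^{tu-\eta u^2}(1-u)\,du.$$

In both parts of the lemma $\eta\le1$.

For (i), the atoms of $W$ at $0$ and $2$ give $\Lambda_1(u)\ge(1-|u|)_+/(2e)$. Hence

$$D_1(t)\ge\frac1{2e^2}\int_{-1}^1\cosh(tu)(1-|u|)\,du\ge\frac1{2e^2}.$$

For (ii), set $\kappa=1+\epsilon$. It suffices to show that $D_\kappa(t)\ge D_0(t)$ for all $t$. Note that $\Lambda_1\le\Lambda_\kappa\le\Lambda_2$ and that $\Lambda_1>0$ on $(-1,\infty)$. Restricting the integral to $[2,3]$ or to $[-1,-1/2]$ gives, for a universal $c>0$,

$$D_\kappa(t)\ge ce^{2t}\ \text{ for }t\ge0,\qquad D_\kappa(t)\ge ce^{|t|/2}\ \text{ for }t\le0.$$

Since $D_0(t)\le\max\{e^t,1\}/2$, the inequality holds for $|t|\ge t_0$, where $t_0$ is universal.

Now let $|t|\le t_0$, and set $\chi(t)\equiv e^t-1-t$. Expressions at $t=0$ are understood as limits. We have $D_0(t)\le\chi(t)/t^2$. Because $E[e^{t(W-1)}]=e^{\chi(t)}$ and $e^{-\eta u^2}\ge1-\eta u^2$,

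$$D_\kappa(t)\ge\frac{e^{\chi(\kappa t)}-1}{t^2}-\eta\int u^2e^{t_0|u|}\Lambda_2(u)\,du\ge\frac{\chi(\kappa t)}{t^2}-C\eta.$$

The derivative of $\chi(\kappa t)/t^2$ in $\kappa$ is $(e^{\kappa t}-1)/t\ge e^{-2t_0}$. Therefore $D_\kappa(t)-D_0(t)\ge\epsilon e^{-2t_0}-C\eta$, which is non-negative if $c_0$ is small enough. ∎

**Lemma A.2.** *Let $\zeta_{g,l}$ be independent, integrable, centered vectors that are identically distributed for each $g$. Let $U_g(k)\equiv\sum_{l\le k}\zeta_{g,l}$, and let $\rho$ be a gauge. Then:*

*(i) $E[\rho(\sum_gc_gU_g(n_g))]\le c\,E[\rho(\sum_gU_g(n_g))]$ whenever $0\le c_g\le c$ for all $g$.*

*(ii) $E[\rho(\sum_gU_g(\tilde n_g))]\le(1+\tau)E[\rho(\sum_gU_g(n_g))]$ whenever the $\tilde n_g$ are independent of the $\zeta_{g,l}$.*

*Proof:* Write $U\preceq V$ if $E[f(U)]\le E[f(V)]$ for every convex Lipschitz $f$. This order is preserved by independent sums. For centered $U$ and $0\le a\le c$, convexity and Jensen's inequality give $aU\preceq cU$, which proves (i).

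If $k\le n_g$, then $U_g(k)\preceq U_g(n_g)$ by Jensen's inequality. If $k>n_g$, exchangeability gives $U_g(k)=E[(k/n_g)U_g(n_g)\mid U_g(k)]$, so that $U_g(k)\preceq(k/n_g)U_g(n_g)$. Part (ii) follows by conditioning on the $\tilde n_g$ and applying (i). ∎

**Lemma A.3.** *Under the conditions of Theorem 3.1, every gauge $\rho$ satisfies, with $w\equiv w(\rho)$:*

*(i) $E[\rho(\sum_i\varepsilon_i\xi_i)]\le ew/2$ and $E[\rho(\pm S)]\le ew$.*

*(ii) $E[\rho(\mathbb G)]\le6w$.*

*(iii) $E[\rho(S)]\le(1+Cb^{2/3})w$.*

*Proof:* For (i), couple $\varepsilon_i$ to $W_i$ by setting it to $-1$ if $W_i=0$ and to $1$ if $W_i\ge2$. When $W_i=1$, randomize so that the sign is fair. Then $E[W_i-1\mid\varepsilon_i]=(2/e)\varepsilon_i$, and Jensen's inequality gives the first bound. The second follows by symmetrization.

For (ii), let $F(y)\equiv E[\rho(y+b\mathbb G)]$. Let $\mathbb L_t$ be a compound Poisson process, independent of $\mathbb G$, whose Lévy measure is the sum of the laws of the $(W_i-1)\xi_i$. By Lemma A.1(i) and $\sum_iE[\xi_i\xi_i']=I_r$, its generator satisfies

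$$\sum_iE[F(y+(W_i-1)\xi_i)-F(y)]\ge\frac1{2e^2}\operatorname{tr}\nabla^2F(y).$$

It follows that $t\mapsto E[F(\mathbb L_t+e^{-1}\sqrt{1-t}\,\mathbb G)]$ is non-decreasing on $[0,1]$. Comparing the endpoints and using $\rho\le F\le\rho+bE[\rho(\mathbb G)]$, we obtain

$$e^{-1}E[\rho(\mathbb G)]\le E[\rho(\mathbb L_1)]+bE[\rho(\mathbb G)].$$

The vector $\mathbb L_1$ is a sum of $\tilde n_g$ copies of $(W_i-1)\xi_i$ from each group $g$. Hence $E[\rho(\mathbb L_1)]\le(1+\tau)w$ by Lemma A.2(ii). Since $(1+\tau)/(e^{-1}-b)\le6$, (ii) follows.

For (iii), set $\epsilon=b^{2/3}$ and $\nu=c_0^{-1/2}b^{2/3}$, and let $F(y)\equiv E[\rho(y+\nu\mathbb G)]$. Replace the $\xi_i$ one at a time by $(1+\epsilon)(W_i-1)\xi_i$. At each step apply Lemma A.1(ii), with $v=\xi_i$ and $y$ the sum of the other terms. The linear term has mean zero because $\xi_i$ is centered and independent of $y$. No step decreases the expectation of $F$, and so

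$$E[\rho(S)]\le E[F(S)]\le E[F((1+\epsilon)S^{\rm w})]\le(1+\epsilon)w+\nu E[\rho(\mathbb G)].$$

The claim follows from (ii). ∎

**Lemma A.4.** *Under the conditions of Theorem 3.1, for every gauge $\rho$ there are functions $H$ and $\Delta\ge0$ of the data such that $(1+\tau)E^*[\rho(S^*)]\ge H-\Delta$ and*

$$E[H]=w(\rho),\qquad\operatorname{Var}\{H\}\le b\,\sigma(\rho)\,w(\rho),\qquad E[\Delta]\le2e\tau\,w(\rho).$$

*Proof:* Take $\tilde n_g=\sum_{i\in I_g}W_i$, and set $\eta_g\equiv\tilde n_g/n_g-1$ and $S_g\equiv\sum_{i\in I_g}\xi_i$. Then

$$S^{\rm w}=\sum_g\sum_{i\in I_g}W_i(\xi_i-\bar\xi_g)+\sum_g\eta_gS_g.$$

Given the data and the $\tilde n_g$, the first term is a centered bootstrap sum with $\tilde n_g$ draws from group $g$. Lemma A.2(ii), applied conditionally on the data, gives the stated inequality with

$$H\equiv E^*[\rho(S^{\rm w})],\qquad\Delta\equiv E^*\Big[\rho\Big(\sum_g\eta_gS_g\Big)\Big].$$

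Separating the positive and negative $\eta_g$, Lemmas A.2(i) and A.3(i) yield

$$E[\Delta]\le\tau\{E[\rho(S)]+E[\rho(-S)]\}\le2e\tau\,w(\rho).$$

To bound the variance, let $H_i$ be $H$ computed with $\xi_i$ replaced by zero. Jensen's inequality and the Lipschitz property give $0\le H-H_i\le b\,\sigma(\rho)$. If $\hat s\in\mathcal S$ attains $\rho(S^{\rm w})$, then $H-H_i\le E^*[(W_i-1)\langle\hat s,\xi_i\rangle]$, and hence $\sum_i(H-H_i)\le H$. The Efron–Stein inequality now gives

$$\operatorname{Var}\{H\}\le\sum_iE[(H-H_i)^2]\le b\,\sigma(\rho)\,w(\rho).\qquad∎$$
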